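# Learning Robust Controllers from Nearly Minimal Data via Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers are often made robust by training on a model whose parameters are redrawn at every time step. The real plant, however, has parameters that are unknown and constant. Existing guarantees for this transfer inflate the noise variance in proportion to the number of uncertain parameters, and they have no converse. We prove that, for the Gaussian uncertainty left by least-squares identification, mean-square stability under white multiplicative noise is *equivalent* to high-probability stability of the constant plant. The equivalence costs an arbitrarily small loss in decay rate and a rescaling of the variance that depends on neither the dimension nor the system. Consequently, policy gradient on a multiplicative noise model stabilizes the plant with high probability whenever any method of learning a linear time-invariant controller does so with a margin, given a dimension-free multiple of the data. For arbitrary structured uncertainty with $p$ parameters, we show that the necessary inflation is of order $\sqrt p$, up to logarithms.

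## 1. Introduction

Gravell, Mohajerin Esfahani and Summers [13] proved that policy gradient converges globally for the linear quadratic regulator with multiplicative noise (LQRm). Their motivation was robustness: the noise is meant to represent the uncertainty in a learned model.

There is a mismatch in this idea. Multiplicative noise is *white*, meaning that it is drawn afresh at each step. A modeling error is *frozen*: it is drawn once and then acts coherently forever. White noise gives a Riccati equation and a benign optimization landscape, but the frozen error decides whether the controller works.

This raises two questions. How much white noise must be injected to protect against a frozen error of known distribution? If the white noise problem is infeasible, could a better design method still have succeeded? We answer both, up to dimension-free factors, for the uncertainty produced by system identification.

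### 1.1 Related literature

**Robustness from multiplicative noise.** The link with deterministic robustness goes back to [4], and the largest tolerable variance is the uncertainty threshold of [2]. The closest work is [14], which extends the scalar Example 2.2 of [13] to matrices. For $p$ parameters and a loss $\epsilon$ in decay rate, its Theorem 4.1 inflates the variance by a factor of order $p/\epsilon$. An identified plant with $n$ states and $m$ inputs has $p=n(n+m)$. Using the estimation covariance as the noise covariance was proposed in [15].

**Design from uncertain models.** Worst-case methods stabilize an entire confidence set [9, 21]. Convex methods of probabilistic robust control typically seek one Lyapunov function that works for most plants [3, 19]. Section 6.3 shows that both approaches can require polynomially more data than necessary.

Direct optimization over a distribution of frozen plants is studied in [20] and, as domain randomization, in [10, 11, 12, 17]. The efficiency result of [10] concerns the large-sample regime, and the convergence theorem of [11] requires the plants to be close together. The inverse data covariance, which appears below as a cost weight, has been used as a regularizer in [23].

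**Random matrices.** A Frobenius norm of the resolvent is known to describe the limiting spectrum of large matrices with a random and a structured part [1, 5]. Our bounds hold in every dimension, with no assumption on the structured part.

### 1.2 Our contributions

In §2 we state the equivalence between white and frozen noise (Theorem 2.2). The remaining sections prove and apply it.

- In §3 we show that inflating the variance by $60\epsilon^{-1}\log(8/\mu)$ transfers both stability and cost to the frozen plant with probability $1-\mu$. This inflation has the optimal order.
- In §4 we prove the converse. High-probability stability of the frozen plant forces mean-square stability at a reduced variance. We know of no earlier dimension-free result of this kind.
- In §5 we show that LQRm policy gradient needs, up to a dimension-free factor, no more data than any other way of learning a linear time-invariant (LTI) stabilizing controller (Theorem 5.2).
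- In §6 we treat arbitrary noise directions, where we reduce the inflation from $p$ to about $\sqrt p$ and show that this exponent is sharp.

The transfer proof uses the second moment of a characteristic polynomial, an idea taken from [6]. The converse combines a Remez inequality with the removal of two rows of the random matrix. Row removal is standard in the study of eigenvector delocalization [18].

## 2. Linear Systems with White and Frozen Multiplicative Noise

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. A *standard Gaussian matrix* has independent real $\mathcal N(0,1)$ entries. Throughout,
$$\epsilon\in(0,1],\qquad \mu\in(0,1),\qquad \ell:=\log(8/\mu)>2 .$$

### 2.1 Uncertainty from Identification

Consider the plant $x_{t+1}=\Theta\varphi_t+w_t$, where $\Theta=[A\ B]$ and $\varphi_t=(x_t,u_t)\in\mathbb R^{n+m}$. The $w_t$ are independent $\mathcal N(0,W)$ with known $W\succ0$. Inputs and resets may be chosen by any rule based on past observations.

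Take the conjugate prior $\Theta=\widehat\Theta_0+W^{1/2}\Xi V_0^{-1/2}$, with $V_0\succ0$ and $\Xi$ standard Gaussian. After $N$ transitions, the posterior is the law of
$$\widehat\Theta_N+W^{1/2}\,\Xi\,V_N^{-1/2},\qquad V_N=V_0+\sum_{t<N}\varphi_t\varphi_t^\top, \tag{1}$$
where $\widehat\Theta_N=[\widehat A\ \widehat B]$ is the regularized least-squares estimate. Under $u_t=Kx_t$, the closed-loop matrix is
$$M(\Xi)=F+D\,\Xi\,H, \tag{2}$$
with $F=\widehat A+\widehat BK$, $D=W^{1/2}$ and $H=V_N^{-1/2}\begin{bmatrix}I\\K\end{bmatrix}$.

A dynamic LTI controller of any order also gives a closed loop of the form (2), on the joint state of plant and controller. We therefore study (2) for arbitrary $F\in\mathbb R^{n\times n}$, $D\in\mathbb R^{n\times a}$ and $H\in\mathbb R^{b\times n}$.

### 2.2 White and Frozen Decay Rates

The frozen system is $x_{t+1}=M(\Xi)x_t$. Its rate at confidence $1-\mu$ is
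$$r_{\rm f}(\mu):=\min\{r\ge0:\ \mathbb P[\rho(M(\Xi))>r]\le\mu\}.$$
The white system with variance $\alpha$ is $x_{t+1}=M(\sqrt\alpha\,\Xi_t)x_t$, with independent copies $\Xi_t$ of $\Xi$. Its covariance operator and rate are
$$\mathcal F_\alpha(X)=FXF^\top+\alpha\operatorname{Tr}(HXH^\top)DD^\top,\qquad r_{\rm w}(\alpha):=\rho(\mathcal F_\alpha)^{1/2}.$$
It is mean-square stable exactly when $r_{\rm w}(\alpha)<1$. Replacing $(F,D)$ by $(sF,sD)$ with $s>0$ multiplies both rates by $s$.

For a matrix power series $\Phi(z)=\sum_t\Phi_tz^t$, let $\|\Phi\|_{(s)}^2=\sum_ts^{2t}\|\Phi_t\|_F^2$. This is the mean of $\|\Phi(z)\|_F^2$ over $|z|=s$. If $\Phi(0)=0$, the Cauchy–Schwarz inequality gives
$$\|\Phi(z)\|_F^2\le\frac{\|\Phi\|_{(s)}^2}{e^{2\theta}-1}\le\frac{\|\Phi\|_{(s)}^2}{2\theta}\qquad\text{for }|z|\le se^{-\theta},\ \theta>0. \tag{3}$$

Given a stage cost $\|Sx\|^2$ and an initial covariance $\Sigma_0=ZZ^\top$, define
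$$\begin{aligned}G&=zH(I-zF)^{-1}D,& G_{10}&=H(I-zF)^{-1}Z,\\ G_{01}&=zS(I-zF)^{-1}D,& G_{00}&=S(I-zF)^{-1}Z.\end{aligned}$$
Then
$$\det(I-zM(\Xi))=\det(I-zF)\,\det(I-\Xi G(z)). \tag{4}$$
The next lemma is a form of the classical mean-square small-gain criterion [22].

**Lemma 2.1 (Mean-square stability).** *We have $r_{\rm w}(\alpha)<r$ if and only if $\rho(F)<r$ and $\alpha\|G\|_{(1/r)}^2<1$. If $r_{\rm w}(\alpha)<1$, the cost of the white system is*
$$C_{\rm w}:=\mathbb E\sum_{t\ge0}\|Sx_t\|^2=\|G_{00}\|_{(1)}^2+\frac{\alpha\|G_{01}\|_{(1)}^2\|G_{10}\|_{(1)}^2}{1-\alpha\|G\|_{(1)}^2}.$$

*Proof.* Scale to $r=1$. With $\Sigma_t=\mathbb Ex_tx_t^\top$ and $h_t=\operatorname{Tr}(H\Sigma_tH^\top)$,
$$\Sigma_t=F^t\Sigma_0(F^t)^\top+\alpha\sum_{s<t}h_s\,F^{t-1-s}DD^\top(F^{t-1-s})^\top. \tag{5}$$
Mean-square stability is summability of $\Sigma_t$ for $\Sigma_0=I$. By (5), it implies $\rho(F)<1$ and
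$$\textstyle\sum_th_t=\|G_{10}\|_{(1)}^2+\alpha\|G\|_{(1)}^2\sum_th_t .$$
If $H\ne0$, the first term on the right is positive, so $\alpha\|G\|_{(1)}^2<1$. If $H=0$, then $G=0$.

Conversely, the partial sums of $h_t$ satisfy the same relation with "$\le$". The two conditions therefore make $h_t$, and then $\Sigma_t$, summable. Summing (5) gives the cost formula. ∎

### 2.3 Equivalence of Stochastic and Probabilistic Robust Stability

**Theorem 2.2 (Equivalence of white and frozen noise).** *There is an absolute constant $c_0\in(0,1)$ such that, in all dimensions and for all $F,D,H$:*

*(a) $r_{\rm f}(\mu)\le e^{\epsilon}\,r_{\rm w}(60\ell/\epsilon)$;*

*(b) $r_{\rm w}(c_0\epsilon^2)\le e^{\epsilon}\,r_{\rm f}(\mu)$ whenever $\mu\le c_0\epsilon^9$.*

Part (a) is proved in §3 and part (b) in §4. The case $\epsilon=1$ already determines the expected spectral radius up to constants.

**Corollary 2.3 (Expected spectral radius).** *There is an absolute constant $c>0$ such that every $M=F+D\Xi H$ satisfies*
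$$c\,\rho(\mathbb E[M\otimes M])^{1/2}\le\mathbb E\rho(M)\le c^{-1}\rho(\mathbb E[M\otimes M])^{1/2}.$$

*Proof.* The matrix of $\mathcal F_1$ is $\mathbb E[M\otimes M]$. On positive semidefinite matrices, $\min(1,\alpha)\mathcal F_1\preceq\mathcal F_\alpha\preceq\max(1,\alpha)\mathcal F_1$. Theorem 2.2 thus gives $r_{\rm f}(\mu)\le e\sqrt{60\ell}\,r_{\rm w}(1)$ for all $\mu$, and $r_{\rm f}(\mu)\ge e^{-1}\sqrt{c_0}\,r_{\rm w}(1)$ for $\mu\le c_0$. Now use $\mathbb E\rho(M)=\int_0^1r_{\rm f}(\mu)\,d\mu$. ∎

## 3. From White to Frozen Noise

Any argument through $\|\Xi\|\approx\sqrt a+\sqrt b$ pays for the dimension. We work instead with the determinant in (4).

**Lemma 3.1 (Determinant moments).** *If $\Gamma\in\mathbb C^{b\times a}$, $q\ge2$ and $s:=q\|\Gamma\|_F^2<1$, then*
$$\|\det(I-\Xi\Gamma)-1\|_{L^q}^2\le \frac{s}{1-s}.$$

*Proof.* By the Cauchy–Binet formula, the determinant equals $1+\sum_{k\ge1}f_k$, where
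$$f_k=(-1)^k\sum_{|I|=|J|=k}\det\Xi_{IJ}\,\det\Gamma_{JI}.$$
Each minor of $\Xi$ is a signed sum of $k!$ square-free monomials, and distinct minors share no monomial. These monomials are orthonormal Hermite polynomials of degree $k$.

The sum of $|\det\Gamma_{JI}|^2$ is the $k$th elementary symmetric function of the squared singular values of $\Gamma$, so it is at most $\|\Gamma\|_F^{2k}/k!$. Hence $\mathbb E|f_k|^2\le\|\Gamma\|_F^{2k}$. Hypercontractivity (Appendix A) bounds the squared $L^q$ norm by $\sum_{k\ge1}s^k$. ∎

**Theorem 3.2 (Transfer of stability and cost).** *Suppose $\alpha\ge60\ell/\epsilon$ and $r_{\rm w}(\alpha)<1$. With probability at least $1-\mu$, the matrix $M=M(\Xi)$ satisfies $\rho(M)<e^\epsilon$ and*
$$\sum_{t\ge0}e^{-2\epsilon t}\|SM^tZ\|_F^2\le\Big(1+\frac{60\ell}{\alpha\epsilon}\Big)C_{\rm w}.$$

*Proof. Stability.* Let $f(z)=\det(I-\Xi G(z))$, so that $f(0)=1$. By Lemma 2.1 and (3),
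$$\|G(z)\|_F^2\le\frac1{\alpha\epsilon}\le\frac1{60\ell}\qquad\text{for }|z|\le e^{-\epsilon/2}.$$
For such $z$, Lemma 3.1 gives $\|f(z)-1\|_{L^\ell}^2\le2\ell\|G(z)\|_F^2$. By Minkowski's inequality, the random variable $\|f-1\|^2_{(e^{-\epsilon/2})}$ has $L^{\ell/2}$ norm at most $2\ell/\alpha$. By Markov's inequality, it exceeds $2e^2\ell/\alpha$ with probability at most $e^{-\ell}$. Outside that event, (3) gives
$$|f(z)-1|^2\le\frac{2e^2\ell}{\alpha\epsilon}<\frac14\qquad\text{for all }|z|\le e^{-\epsilon}. \tag{6}$$
Since $\rho(F)<1$, identity (4) yields $\rho(M)<e^\epsilon$.

*Cost.* The matrix inversion lemma gives
$$S(I-zM)^{-1}Z=G_{00}+\Psi/f,\qquad\Psi:=f\,G_{01}(I-\Xi G)^{-1}\Xi\,G_{10}.$$
Fix $z$ with $|z|=e^{-\epsilon}$. Let $h^\top$ be row $i$ of $G_{01}(z)$ and $g$ be column $j$ of $G_{10}(z)$. If either is zero, then $\Psi_{ij}=0$. Otherwise, use the rank-one identity
$$\det\big(I-\Xi(G+\lambda gh^\top)\big)=f-\lambda\Psi_{ij},\qquad \lambda:=\frac1{2\sqrt\ell\,\|g\|\|h\|}.$$
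Here $\sqrt\ell\,\|G+\lambda gh^\top\|_F\le 0.63$. By Lemma 3.1, the left side is within $0.82$ of $1$ in $L^\ell$, and $f$ is within $0.14$ of $1$. Hence $\|\Psi_{ij}\|_{L^\ell}\le2\sqrt\ell\,\|g\|\|h\|$.

Sum over $i,j$, average over the circle, and apply (3) to $G_{01}$. The inequalities of Minkowski and Markov give, with probability at least $1-e^{-\ell}$,
$$\|\Psi\|_{(e^{-\epsilon})}^2\le\frac{2e^2\ell}{\epsilon}\|G_{01}\|_{(1)}^2\|G_{10}\|_{(1)}^2 .$$
On the event (6) we have $|f|\ge1/2$. Since $8e^2<60$, the square root of the frozen cost is at most
$$\|G_{00}\|_{(1)}+\sqrt{60\ell/\epsilon}\,\|G_{01}\|_{(1)}\|G_{10}\|_{(1)}.$$
The Cauchy–Schwarz inequality and Lemma 2.1 give the stated bound. The total failure probability is at most $2e^{-\ell}\le\mu$. ∎

To obtain Theorem 2.2(a), divide $(F,D)$ by any $r>r_{\rm w}(60\ell/\epsilon)$ and apply Theorem 3.2.

## 4. From Frozen to White Noise

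The converse is harder. Its hypothesis concerns only the eigenvalues of typical samples, so it supplies no Lyapunov function and no bound on transients. In high dimension, the nominal matrix $F$ is also far from every typical sample.

We reduce the problem to one with eight Gaussian parameters. This needs two lemmas, which are proved in Appendix B.

**Lemma 4.1 (From real to complex perturbations).** *There is an absolute constant $c_1\in(0,1/4]$ with the following property. Let $\tau=c_1\epsilon$ and $\mathcal M(\zeta)=M_0+\sum_{j=1}^8\zeta_jM_j$, where the $M_j$ are real square matrices of any size. Suppose $\mathbb P[\rho(\mathcal M(\xi))>1]\le\tau^9$ for $\xi\sim\mathcal N(0,I_8)$. Then $\rho(\mathcal M(\zeta))\le e^\epsilon$ for every $\zeta\in\mathbb C^8$ with $\max_j|\zeta_j|\le\tau$.*

**Lemma 4.2 (Two Gaussian rows).** *Let $x'\in\mathbb C^d$ be nonzero, let $T\in\mathbb C^{d\times2}$ satisfy $\|T\|\le L$ with $L\ge1$, and let $w\in\mathbb C^2$ be a unit vector. If $Y$ is a standard Gaussian $2\times d$ matrix, the almost surely unique solution of $x=x'+TYx$ satisfies*
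$$\mathbb E\,\frac{|w^*Yx|^2}{\|x\|^2}\ge\frac1{(63L)^2}.$$

**Theorem 4.3 (A small Frobenius gain is necessary).** *Let $\tau=c_1\epsilon$ and suppose $\mathbb P[\rho(M(\Xi))>1]\le\tau^9/2$. Then $\rho(F)\le e^\epsilon$, and $\|G(z)\|_F\le90/\tau$ for all $|z|<e^{-\epsilon}$.*

*Proof.* Padding $D$ and $H$ with zeros, we may assume $a\ge2$ and $b\ge4$. Fix $z$ with $|z|<e^{-\epsilon}$ and $I-zF$ invertible, and write $G$ for $G(z)$. Every inverse below exists almost surely, because its determinant is a polynomial in Gaussian variables that is nonzero at the origin.

*Step 1: an energy inequality.* Append an independent standard Gaussian column to $\Xi$ and a zero row to $G$, obtaining $\widetilde\Xi$ and $\widetilde G$. Define $x\in\mathbb C^{b+1}$ and $y\in\mathbb C^a$ by
$$x=e_{b+1}+\widetilde G\widetilde\Xi x,\qquad y=\widetilde\Xi x .$$
Thus $x=(Gy,1)$. If $s_i$ and $v_i$ are the singular values and right singular vectors of $G$, then
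$$1\ge\mathbb E\frac{\|Gy\|^2}{\|x\|^2}=\sum_is_i^2\,\mathbb E\frac{|v_i^*y|^2}{\|x\|^2}.$$
Since $2\cdot63^2<90^2$, the bound on $\|G\|_F$ will follow from
$$\mathbb E\frac{|v^*y|^2}{\|x\|^2}\ge\frac{\tau^2}{2\cdot63^2}\qquad\text{for every unit }v\in\mathbb C^a. \tag{7}$$

*Step 2: removing two rows.* Write $v=Uw$, where $U\in\mathbb R^{a\times2}$ has orthonormal columns and $w\in\mathbb C^2$ is a unit vector. Split $\Xi=\Xi'+UY$ into the independent parts $\Xi'=(I-UU^\top)\Xi$ and $Y=U^\top\Xi$. Put
$$T:=zH\big(I-zM(\Xi')\big)^{-1}DU=(I-G\Xi')^{-1}GU\in\mathbb C^{b\times2}.$$
Call $\Xi'$ *good* if $\mathbb P[\rho(M(\Xi))>1\mid\Xi']\le\tau^9$. By Markov's inequality, this has probability at least $1/2$. We claim that $\|T\|\le1/\tau$ for good $\Xi'$.

Fix a good $\Xi'$. Choose $O\in\mathbb R^{b\times4}$ with orthonormal columns whose span contains the real and imaginary parts of both columns of $T$. Split $Y=Y_1O^\top+Y_2$, where $Y_1=YO$ is a standard Gaussian $2\times4$ matrix independent of $Y_2=Y(I-OO^\top)$. Note that $Y_2T=0$.

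For some value of $Y_2$, the probability over $Y_1$ that $\rho(M(\Xi))>1$ is at most $\tau^9$. Fix this value and apply Lemma 4.1 to
$$\mathcal M(\zeta)=M(\Xi'+UY_2+U\zeta O^\top),\qquad\zeta\in\mathbb C^{2\times4}.$$
Since $|z|<e^{-\epsilon}$, whenever $\|\zeta\|\le\tau$ we obtain
$$0\ne\det(I-z\mathcal M(\zeta))=\det(I-zM(\Xi'))\,\det(I_2-\zeta O^\top T).$$
If $\|O^\top T\|\ge1/\tau$, a rank-one $\zeta$ of norm at most $\tau$ would make the last factor vanish. As $\|O^\top T\|=\|T\|$, the claim follows.

*Step 3: restoring the rows.* Split $\widetilde\Xi=\widetilde\Xi'+U\widetilde Y$ in the same way. Then
$$x=x'+\begin{bmatrix}T\\0\end{bmatrix}\widetilde Yx,\qquad x':=(I-\widetilde G\widetilde\Xi')^{-1}e_{b+1},\qquad v^*y=w^*\widetilde Yx .$$
The vector $x'$, the matrix $T$ and the good event are determined by $\widetilde\Xi'$, which is independent of $\widetilde Y$. Applying Lemma 4.2 conditionally on the good event, with $L=1/\tau$, proves (7).

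*Step 4: the nominal matrix.* The rational function $G$ is bounded on the disc $|z|<e^{-\epsilon}$ away from finitely many points, so it extends analytically to that disc. Choose a sample with $\rho(M(\Xi))\le1$. The left side of (4) has no zero in the disc, and therefore neither has $\det(I-zF)$. Thus $\rho(F)\le e^\epsilon$, and the bound on $G$ holds on the whole disc. ∎

*Proof of Theorem 2.2(b).* Set $c_0=\min\{c_1^9/2,\ c_1^2/8101\}$. By scaling, it suffices to show that $r_{\rm f}(\mu)\le1$ implies $r_{\rm w}(c_0\epsilon^2)\le e^\epsilon$. For every $r>e^\epsilon$, Theorem 4.3 gives $\rho(F)<r$ and
$$c_0\epsilon^2\|G\|_{(1/r)}^2\le 8100\,c_0/c_1^2<1.$$
Lemma 2.1 then gives $r_{\rm w}(c_0\epsilon^2)<r$. ∎

## 5. Policy Gradient Learns to Stabilize from Nearly Minimal Data

### 5.1 The Training Problem

Return to the posterior (1), drop the subscript $N$, and set $\alpha=60\ell/\epsilon$. We train on the multiplicative noise model
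$$x_{t+1}=\widetilde\Theta_t\varphi_t,\qquad\widetilde\Theta_t=e^\epsilon\big(\widehat\Theta+\sqrt\alpha\,W^{1/2}\Xi_tV^{-1/2}\big). \tag{8}$$
Its cost is $C(K)=\mathbb E\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$, with $Q,R,\Sigma_0\succ0$. Scaling the dynamics while inflating the variance follows [4, 14].

Feasibility of (8) is decided by one ordinary Riccati equation. For the noiseless plant $x_{t+1}=\widehat\Theta\varphi_t$ with $\mathbb Ex_0x_0^\top=W$, define
$$J:=\inf_{u_0,u_1,\dots}\ \mathbb E\sum_{t\ge0}e^{2\epsilon(t+1)}\,\varphi_t^\top V^{-1}\varphi_t . \tag{9}$$
If $J<\infty$, standard LQR theory gives an optimal gain $K_0$ with $\rho(\widehat A+\widehat BK_0)<e^{-\epsilon}$. Under any LTI controller started at rest, the objective in (9) equals $\|G\|^2_{(e^\epsilon)}$. By Lemma 2.1, some gain has finite training cost if and only if $\alpha J<1$, and in that case $K_0$ does.

**Algorithm 1 (Policy gradient with posterior noise).**

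1. Solve (9). If $\alpha J\ge1$, report that the data are insufficient.
2. Otherwise, run natural policy gradient on (8) from $K_0$, and return any iterate $K$.

Model (8) has correlated state and input noise, an extension anticipated in [13]. We check that the proof of Theorem 4.2 there still applies. Write $C(K)=\operatorname{Tr}(P_K\Sigma_0)$, where $P_K$ is the value matrix, and set
$$\mathcal H_K=\operatorname{diag}(Q,R)+\mathbb E[\widetilde\Theta_t^\top P_K\widetilde\Theta_t],\qquad E_K=\begin{bmatrix}0&I\end{bmatrix}\mathcal H_K\begin{bmatrix}I\\K\end{bmatrix}.$$
Let $R_K$ be the lower right block of $\mathcal H_K$, let $K^*$ be the optimal gain, and let $\Sigma_{K^*}=\sum_t\mathbb Ex_tx_t^\top$ under $K^*$.

**Lemma 5.1 (Natural gradient convergence, after [13]).** *For $0<\eta\le1/(2\|R_{K_0}\|)$, all iterates $K_{s+1}=K_s-2\eta E_{K_s}$ have finite cost. Each step multiplies $C(K_s)-C(K^*)$ by at most $1-2\eta\,\lambda_{\min}(R)\lambda_{\min}(\Sigma_0)/\|\Sigma_{K^*}\|$.*

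*Proof.* For $K'=K+\Delta$,
$$\begin{bmatrix}I\\K'\end{bmatrix}^\top\mathcal H_K\begin{bmatrix}I\\K'\end{bmatrix}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta .$$
If $\Delta=-2\eta E_K$ and $2\eta\|R_K\|\le1$, the right side is at most $-2\eta E_K^\top E_K$. Hence $P_K$ certifies mean-square stability under $K'$, and $P_{K'}\preceq P_K-2\eta E_K^\top E_K$. In particular $R_{K'}\preceq R_K$, so the step size remains admissible.

Next take $K'=K^*$, complete the square, and sum along the optimal trajectory. This gives $C(K)-C(K^*)\le\|\Sigma_{K^*}\|\|E_K\|_F^2/\lambda_{\min}(R)$. Combining the two inequalities gives the rate. ∎

### 5.2 Guarantees on the True Plant

Say that Algorithm 1 *fails* if it reports insufficient data or returns a gain that does not stabilize the true plant.

**Theorem 5.2 (Robustness and data efficiency).**

*(a) If Algorithm 1 returns $K$, then with posterior probability at least $1-\mu$ the matrix $A+BK$ is stable and the LQR cost of $K$ on the true plant is at most $2C(K)$.*

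*(b) Let $N_1\le N_2$. Suppose that some rule maps the first $N_1$ transitions to an LTI controller, of any order, whose true closed loop has spectral radius at most $e^{-7\epsilon}$ with probability at least $1-\mu$. Run Algorithm 1 on the first $N_2$ transitions, and put $\Lambda=60\ell/(c_0\epsilon^5)$. Then*
$$\mathbb P\big[V_{N_2}\succeq\Lambda V_{N_1}\ \text{and Algorithm 1 fails}\big]\le\frac{3\mu}{c_0^2\epsilon^{20}} .$$
*The probabilities in (b) are over the prior and the data.*

*Proof.* For (a), condition on the data and apply Theorem 3.2 to $(e^\epsilon F,e^\epsilon D,H)$, with $S=(Q+K^\top RK)^{1/2}$ and $Z=\Sigma_0^{1/2}$. The scaling cancels the discount. Part (b) is proved in Appendix C. ∎

The true cost in (a) is the noiseless cost from initial covariance $\Sigma_0$. For $\Sigma_0=W$, it equals the long-run average cost under process noise.

To interpret (b), suppose a fixed batch of regressors satisfies $\sum_t\varphi_t\varphi_t^\top\succeq V_0$. Repeating the batch $\lceil2\Lambda\rceil$ times gives $V_{N_2}\succeq\Lambda V_{N_1}$. This number depends only on the margin and the confidence level. The competing rule may use unlimited computation.

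A gain can also be validated on held-out data, without any prior.

**Proposition 5.3 (Validation without a prior).** *Fix $\Theta$ and a gain $K$ with $\rho(A+BK)\ge1$. Let $\widehat\Theta$ be the ordinary least-squares estimate from deterministic regressors with $V=\sum_t\varphi_t\varphi_t^\top\succ0$. Then $K$ has finite cost on (8) with probability at most $\mu$.*

*Proof.* Here $\widehat\Theta=\Theta+W^{1/2}\Xi V^{-1/2}$. The estimated closed loop is therefore $M(\Xi)$, now with $F=A+BK$.

Let $Fx=\lambda x$ with $x\neq0$ and $|\lambda|\ge1$. Choose $O\in\mathbb R^{b\times2}$ with orthonormal columns whose span contains the real and imaginary parts of $Hx$. Split $\Xi=\Xi'+YO^\top$ with $Y=\Xi O$. Then $M(\Xi')x=\lambda x$. Let $l^\top$ be a left eigenvector of $M(\Xi')$ for $\lambda$, normalized so that $w=D^\top l$ is a unit vector. It is independent of $Y$.

If the training cost is finite, Lemma 2.1 and (3) show that $\widehat G=H(\lambda I-M(\Xi))^{-1}D$ exists and $\|\widehat G\|_F^2\le1/(120\ell)$. From $l^\top(\lambda I-M(\Xi))=-w^\top YO^\top H$ we get $w^\top=-w^\top YO^\top\widehat G$. Hence $\|Y^\top w\|^2\ge120\ell$.

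By hypercontractivity, $\|Y^\top w\|^2$ has $L^{\ell/2}$ norm at most $2\ell$. The probability is therefore at most $60^{-\ell/2}\le\mu$. ∎

## 6. Arbitrary Noise Directions and Sharpness

### 6.1 A Square-Root Law for Structured Uncertainty

Now consider the general closed loop of [13], $M(\delta)=A_0+\sum_{i=1}^p\delta_iA_i$. Assume only that $\mathbb Ee^{\theta^\top\delta}\le e^{\|\theta\|^2/2}$ for all $\theta$. This covers standard Gaussian parameters and independent centered parameters in $[-1,1]$. Define $r_{\rm f}$ as before, and let
$$r_{\rm w}(\alpha)^2=\rho\Big(A_0\otimes A_0+\alpha\sum_{i=1}^pA_i\otimes A_i\Big).$$

**Theorem 6.1 (Arbitrary directions).** *Let $\ell_n=\log(3n/\mu)$ and $\alpha=6\sqrt{\ell_n(p+\ell_n)}/\epsilon$. Then $r_{\rm f}(\mu)\le e^\epsilon r_{\rm w}(\alpha)$.*

*Proof.* By scaling, it suffices to show that $r_{\rm w}(\alpha)<1$ implies $r_{\rm f}(\mu)\le e^\epsilon$. Put $\bar A_0=A_0$, $\bar A_i=\sqrt\alpha A_i$ and $v=(1,\delta/\sqrt\alpha)$, so that $M=\sum_{i=0}^pv_i\bar A_i$.

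A solution of the generalized Lyapunov equation gives coordinates in which $\sum_i\bar A_i^\top\bar A_i\preceq I$. In these coordinates, the squared Frobenius norms of all products $\bar A_{i_1}\cdots\bar A_{i_k}$ sum to at most $n$. Each entry of $M^k$ is thus a linear form in $v^{\otimes k}$, and the squared norms of these forms sum to at most $n$.

Let $\Gamma=\mathbb E[v^{\otimes k}(v^{\otimes k})^\top]$, and let $\delta'$ be an independent copy of $\delta$. Then
$$\mathbb E\rho(M)^{2k}\le\mathbb E\|M^k\|_F^2\le n\|\Gamma\|_F=n\big(\mathbb E(1+\delta^\top\delta'/\alpha)^{2k}\big)^{1/2}.$$
For an independent $g\sim\mathcal N(0,I_p)$ and $|s|<1$,
$$\mathbb Ee^{s\delta^\top\delta'}\le\mathbb Ee^{s^2\|\delta\|^2/2}=\mathbb Ee^{s\delta^\top g}\le\mathbb Ee^{s^2\|g\|^2/2}=(1-s^2)^{-p/2}.$$

Take $k=\lceil\ell_n/\epsilon\rceil\le2\ell_n/\epsilon$ and $s=2k/\alpha$, so that $s^2\le\frac49\ell_n/(p+\ell_n)$. Using $(1+x)^{2k}\le e^{2kx}+e^{-2kx}$, we obtain
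$$\mathbb E\rho(M)^{2k}\le\sqrt2\,n\,(1-s^2)^{-p/4}\le\sqrt2\,n\,e^{ps^2/2}\le\sqrt2\,n\,e^{\ell_n}.$$
Markov's inequality gives $\mathbb P[\rho(M)>e^\epsilon]\le\sqrt2\,ne^{-\ell_n}\le\mu$. ∎

### 6.2 Necessity of the Inflation

Both examples use the inequality $1+4\epsilon>e^{3\epsilon/2}$, valid on $(0,1]$.

**Example 6.2 (Theorem 2.2(a) is sharp).** Let $\mu<1/2$, and let $q$ be the upper $\mu$-quantile of $\mathcal N(0,1)$. Take the scalars $F=H=1$ and $D=4\epsilon/q$. Then $r_{\rm f}(\mu)\ge1+4\epsilon$ and $r_{\rm w}(\alpha)^2=1+16\alpha\epsilon^2/q^2$. The inequality $r_{\rm f}(\mu)\le e^\epsilon r_{\rm w}(\alpha)$ therefore fails for $\alpha\le q^2/(16\epsilon)$. As $\mu\to0$, $q^2\sim2\log(1/\mu)$.

**Example 6.3 (The factor $\sqrt p/\epsilon$ is necessary).** On $\mathbb R^{p+1}$, take $A_0=I$, $A_i=8\epsilon p^{-1/2}(e_0e_i^\top+e_ie_0^\top)$, and standard Gaussian $\delta$. With probability greater than $1/2$,
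$$\rho(M(\delta))=1+8\epsilon\|\delta\|/\sqrt p\ge1+4\epsilon .$$
The covariance operator has the positive definite eigenvector $\operatorname{diag}(\sqrt p,1,\dots,1)$, which gives $r_{\rm w}(\alpha)^2=1+64\alpha\epsilon^2/\sqrt p$. The conclusion of Theorem 6.1 thus fails for $\alpha\le\sqrt p/(64\epsilon)$ and $\mu\le1/2$. In particular, Theorem 2.2(a) relies on the product form of the covariance in (1).

### 6.3 Comparison with Other Robust Designs

Consider $n$ states and a single weakly actuated unstable mode:
$$\widehat A=2e_1e_1^\top,\qquad\widehat B=n^{-1/2}e_1,\qquad W=I,\qquad V=NI .$$

| Design | Sample size $N$ |
|---|---|
| Worst case over a spectral-norm ball about $\widehat\Theta$ of posterior mass $1/2$ | $N\ge n^2/4$ is necessary |
| One gain and one quadratic Lyapunov function, valid with probability $0.9$ | $N\ge n^{3/2}/5$ is necessary |
| Algorithm 1 with $\epsilon=1$ | $N>300e^2\,n\ell$ is sufficient |

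*First row.* The ball has radius at least $\frac12\sqrt{n/N}$, as one sees from a single column of $\Xi$. It must exclude the unstabilizable plant $[\widehat A\ 0]$, which lies at distance $n^{-1/2}$.

*Second row.* Suppose $\|P^{1/2}M(\Xi)P^{-1/2}\|\le1$ with probability $0.9$. With probability at least $0.8$, this holds for both $\Xi$ and $-\Xi$. Averaging the two gives $\rho(F)\le1$, and hence $\|K\|\ge\sqrt n$. Subtracting gives $\|D'\Xi H'\|\le1$, where $D'=P^{1/2}D$ and $H'=HP^{-1/2}$.

For a standard Gaussian vector $g$, the Paley–Zygmund inequality gives $\mathbb P[\|D'g\|^2\ge\|D'\|_F^2/5]\ge16/75>0.2$. Therefore $\|D'\|_F\|H'\|\le\sqrt5$, and by transposition $\|D'\|\|H'\|_F\le\sqrt5$. The product of the nuclear and spectral norms of $H'D'=N^{-1/2}\begin{bmatrix}I\\K\end{bmatrix}$ is thus at most $5$. It is also at least $n^{3/2}/N$.

*Third row.* The gain $K=-2\sqrt n\,e_1^\top$ gives $F=0$, so $J\le5e^2n/N$.

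## 7. Conclusions

For identified linear systems, mean-square stability under the posterior covariance and high-probability stability of the true plant are equivalent up to dimension-free factors. The LQRm problem is therefore a nearly lossless substitute for stabilizing an uncertain constant plant, and policy gradient solves it globally.

Several limits remain. The inflation in Theorem 2.2(a) has the optimal order, but we do not claim that the powers of $\epsilon$ in Theorems 2.2(b) and 5.2(b) are optimal. The converse concerns stability and does not bound the best frozen cost. The comparison of sample sizes is Bayesian, assumes known $W$, and is against LTI controllers, which do not continue to learn after deployment.

## Appendix A. Standard inequalities

**Hypercontractivity** (Nelson; see [16, Chapter 5]). Let $X=\sum_kX_k$ be a complex polynomial in real standard Gaussian variables, decomposed by Hermite degree. For $q\ge2$,
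$$\|X\|_{L^q}^2\le\sum_k(q-1)^k\|X_k\|_{L^2}^2 .$$
If $X$ has degree at most two, then $\|X\|_{L^4}\le3\|X\|_{L^2}$. Hölder's inequality then gives $\|X\|_{L^2}\le9\|X\|_{L^1}$.

**Remez inequality** [7, §5.1]. Let $\mathcal S$ be a set of positive measure in a compact interval $I$, and let $P$ be a real polynomial of degree at most $k$. Then
$$\sup_I|P|\le T_k\big(2|I|/|\mathcal S|-1\big)\sup_{\mathcal S}|P| .$$
The Chebyshev polynomial $T_k$ satisfies $T_k(1+x)\le e^{k\sqrt{2x}}$ for $x\ge0$.

**Multivariate Remez inequality** [8]. Let $\mathcal S$ be a set of positive measure in a convex body $\mathcal B\subset\mathbb R^d$, and let $P$ be a real polynomial of degree at most $k$. Then
$$\sup_{\mathcal B}|P|\le\big(4d|\mathcal B|/|\mathcal S|\big)^k\sup_{\mathcal S}|P| .$$

**Spectral radius from traces.** We have $\rho(M)=\limsup_k|\operatorname{Tr}M^k|^{1/k}$. Indeed, $\sum_kz^k\operatorname{Tr}M^k=\sum_i(1-z\lambda_i)^{-1}$ has radius of convergence $1/\rho(M)$.

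## Appendix B. Lemmas for the converse

*Proof of Lemma 4.1.* Let $\tau\le1/4$. Below, $\kappa$ denotes absolute constants. Let $n$ be the matrix size, and set
$$P_k(\zeta)=\tfrac1n\operatorname{Tr}\mathcal M(\zeta)^k,\qquad u=\tfrac1k\log^+|P_k|,\qquad \mathcal S=\{t\in[-1,1]^8:\rho(\mathcal M(t))\le1\}.$$
The function $u$ vanishes on $\mathcal S$. The Gaussian density is at least $(2\pi e)^{-4}$ on the cube. The complement of $\mathcal S$ in the cube therefore has volume at most $(2\pi e)^4\tau^9<1$.

The multivariate Remez inequality, applied to cubes $[-s,s]^8$ with $s\ge1$, gives
$$u(t)\le\kappa\big(1+\log^+\|t\|_\infty\big)\qquad\text{for }t\in\mathbb R^8. \tag{10}$$

We now pass to complex points. For a polynomial $P$ in one variable and $y\ne0$, the Poisson inequality states that
$$\log|P(x+iy)|\le\int_{\mathbb R}\log^+|P(t)|\,\frac{|y|}{\pi((t-x)^2+y^2)}\,dt .$$
Let $|\zeta|\le\tau$, and average this inequality over the disc of radius $\tau$ about $\zeta$. Since $\log|P|$ is subharmonic, we get
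$$\log^+|P(\zeta)|\le\int\log^+|P(t)|\,\nu_\zeta(t)\,dt,$$
where the averaged kernel $\nu_\zeta$ is a probability density that does not depend on $P$.

Integrating the Poisson kernel first in $x$ shows that $\nu_\zeta\le1/\tau$. On the disc we have $|x|,|y|\le2\tau\le1/2$, so also $\nu_\zeta(t)\le3\tau/t^2$ for $|t|\ge1$.

Applying the one-variable bound in each coordinate yields
$$u(\zeta)\le\int_{\mathbb R^8}u(t)\prod_{j=1}^8\nu_{\zeta_j}(t_j)\,dt\qquad\text{if }\max_j|\zeta_j|\le\tau .$$
By (10), the cube contributes at most $\kappa\tau^9\tau^{-8}$. Its complement contributes at most
$$\kappa\sum_j\int_{|t|>1}(1+\log|t|)\,\nu_{\zeta_j}(t)\,dt\le\kappa\tau.$$
Thus $u(\zeta)\le\kappa\tau$ uniformly in $k$, and the trace formula gives $\rho(\mathcal M(\zeta))\le e^{\kappa\tau}$. Take $c_1=\min\{1/4,1/\kappa\}$. ∎

*Proof of Lemma 4.2.* Let $\Omega$ be a unitary $2\times2$ matrix with first column $w$. Let $h_1,h_2$ be the columns of $T\Omega$, and let $r_1,r_2$ be the rows of $\Omega^*Y$, viewed as linear forms. The equation becomes
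$$x=x'+r_1(x)h_1+r_2(x)h_2,\qquad r_1(x)=w^*Yx .$$
Write $[f,g]=r_1(f)r_2(g)-r_1(g)r_2(f)$. Up to the unimodular factor $\det\Omega^*$, this is the same expression in the two independent real rows of $Y$. Hence
$$\mathbb E|r_j(f)|^2=\|f\|^2,\qquad\mathbb E|[f,g]|^2=2\big(\|f\|^2\|g\|^2-|f^*g|^2\big).$$

The determinant of the $2\times2$ system for $(r_1(x),r_2(x))$ is $\Delta=1-r_1(h_1)-r_2(h_2)+[h_1,h_2]$. Cramer's rule gives
$$\psi:=\Delta\,r_1(x)=r_1(x')-[x',h_2],\qquad\Delta\,r_2(x)=r_2(x')+[x',h_1].$$
Let $h$ be the component of $h_2$ orthogonal to $x'$. The two terms of $\psi$ have opposite parity in $Y$, so
$$\|\psi\|_{L^2}^2=\|x'\|^2(1+2\|h\|^2).$$

Substituting into the equation for $x$ gives
$$\Delta\,x=\psi h_1+\big(1-r_1(h_1)-r_2(h_2)\big)x'+r_2(x')h_2+\big([h_1,h_2]x'+[x',h_1]h_2\big).$$
The last bracket is unchanged when a multiple of $x'$ is added to $h_2$, so we may replace $h_2$ by $h$ there. The four terms then have $L^2$ norms at most $L$, $3L$, $L$ and $2L$ times $\|\psi\|_{L^2}$. Thus $\mathbb E\|\Delta x\|^2\le49L^2\|\psi\|_{L^2}^2$.

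Finally, $\psi$ has degree at most two, so $\mathbb E|\psi|\ge\|\psi\|_{L^2}/9$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{|r_1(x)|^2}{\|x\|^2}=\mathbb E\frac{|\psi|^2}{\|\Delta x\|^2}\ge\frac{(\mathbb E|\psi|)^2}{\mathbb E\|\Delta x\|^2}\ge\frac1{(63L)^2}.\qquad∎$$

## Appendix C. Comparison of sample sizes

Additional data move the posterior mean as well as shrinking its covariance. To handle this, we first show that a successful controller tolerates slightly more uncertainty than it was designed for.

**Lemma C.1 (Enlarging the uncertainty).** *For all $F,D,H$ and $r>0$,*
$$\mathbb P\Big[\rho\big(M(\sqrt{1+\epsilon^2}\,\Xi)\big)>e^{4\epsilon}r\Big]\le\frac2{c_0\epsilon^{11}}\,\mathbb P[\rho(M(\Xi))>r].$$

*Proof.* Scale to $r=1$, and call the probability on the right $\mu_0$. For $t\in[-1,1]$ and an independent copy $\Xi'$, the matrix $t\Xi+\sqrt{1-t^2}\,\Xi'$ is standard Gaussian. By Markov's inequality,
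$$\mathbb P\Big[\rho\big(M(t\Xi+\sqrt{1-t^2}\,\Xi')\big)>1\ \Big|\ \Xi\Big]\le c_0\epsilon^9$$
except with probability $\mu_0/(c_0\epsilon^9)$. When this bound holds, apply Theorem 4.3 to the triple $(M(t\Xi),\sqrt{1-t^2}D,H)$. It gives $\rho(M(t\Xi))\le e^\epsilon$.

By Fubini's theorem and Markov's inequality, the set $\mathcal S=\{t\in[-1,1]:\rho(M(t\Xi))\le e^\epsilon\}$ has measure at least $2-\epsilon^2$, except with probability $2\mu_0/(c_0\epsilon^{11})$.

For such $\Xi$, the polynomial $t\mapsto\operatorname{Tr}M(t\Xi)^k$ is bounded by $ne^{k\epsilon}$ on $\mathcal S$. With $I=[-1,1+\epsilon^2]$, we have $2|I|/|\mathcal S|-1\le1+4\epsilon^2$. The Remez inequality therefore bounds the polynomial by $ne^{4k\epsilon}$ on $I$. Evaluate at $t=\sqrt{1+\epsilon^2}$ and let $k\to\infty$. ∎

*Proof of Theorem 5.2(b).* Let $\mathcal K$ be the competing controller, and count any randomization it uses as part of the first data set. With an independent standard Gaussian $\Xi'$, introduce the auxiliary plant
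$$\Theta'=\Theta+\epsilon\,W^{1/2}\Xi'V_{N_1}^{-1/2}.$$
We compute its conditional law at both times.

Given the first $N_1$ transitions, $\Theta'$ has the law (1) with $\Xi$ replaced by $\sqrt{1+\epsilon^2}\,\Xi$. Apply Lemma C.1 conditionally and average. The loop formed by $\Theta'$ and $\mathcal K$ then has spectral radius above $e^{-3\epsilon}$ with probability at most $2\mu/(c_0\epsilon^{11})$.

Given the first $N_2$ transitions, $\Theta'$ has the law of
$$\widehat\Theta_{N_2}+W^{1/2}\,\Xi\,\big(V_{N_2}^{-1}+\epsilon^2V_{N_1}^{-1}\big)^{1/2}. \tag{11}$$
By Markov's inequality, outside an event of probability $2\mu/(c_0^2\epsilon^{20})$, the conditional probability that the spectral radius exceeds $e^{-3\epsilon}$ is at most $c_0\epsilon^9$.

In that case, Theorem 2.2(b) applied to the loop formed by (11) and $\mathcal K$ gives $r_{\rm w}(c_0\epsilon^2)\le e^{-2\epsilon}<e^{-\epsilon}$. By Lemma 2.1, the noiseless trajectories of $\widehat\Theta_{N_2}$ under $\mathcal K$, started from plant covariance $W$ with the controller at rest, satisfy
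$$c_0\epsilon^2\;\mathbb E\sum_{t\ge0}e^{2\epsilon(t+1)}\,\varphi_t^\top\big(V_{N_2}^{-1}+\epsilon^2V_{N_1}^{-1}\big)\varphi_t<1 .$$

If $V_{N_2}\succeq\Lambda V_{N_1}$, then $V_{N_1}^{-1}\succeq\Lambda V_{N_2}^{-1}$. The left side is then at least $c_0\epsilon^4\Lambda J=\alpha J$, so Algorithm 1 returns a gain. By part (a), the probability that it returns a gain that is not stabilizing is at most $\mu$. Adding the two failure probabilities completes the proof. ∎
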